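\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{The Center of Mass of an Online Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parindent}{0.0cm}
A short proof is given of Urbanczik's theorem that a large ensemble of
perceptrons, trained online with a rule $f$, generalizes like a single student
trained with a transformed rule $\tf$. The law of large numbers which
identifies the majority vote with the output of the mean weight vector also
shows that this vector is updated by $\tf$, so no separate calculation for a
pair of students is needed. Under a mild condition on $f$ the differential
equations for the order parameters can be dispensed with altogether, and the
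single student is found to reproduce the mean weight vector itself.
\end{abstract}

In online learning a student is modified by each example as it arrives and
keeps no other record of the data. For a large perceptron the best rule of
this kind is known \cite{Kin92}, and it falls short of Bayes optimal
inference \cite{Opp91}. Since the latter can be realized by a vote among many
students, one may hope to narrow the gap by training an ensemble online.

Urbanczik \cite{Urb00} has shown, however, that nothing is gained if the
students differ only in their initial conditions: a large ensemble using $f$
is matched by one student using a Gaussian transform $\tf$ of $f$. His proof,
the only one we know of, has three ingredients. First, the law of large
numbers is invoked, as in \cite{Wat93}, to replace the vote by the mean weight
vector. Second, an integration over the fields of two different students shows
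that their overlap obeys the same differential equation as the squared length
of the $\tf$-student, and the overlap with the teacher is treated likewise.
Third, the $\tf$-student is taken to follow these equations, on the strength
of the self-averaging theory of \cite{Ree98}. Later work on finite ensembles
\cite{Miy05} also proceeds from the equations for pairs of students.

Here we shall see that the first ingredient makes the second superfluous,
and that it allows the third to be replaced by one linear recursion. The
transform is Urbanczik's, and so is the picture of the $\tf$-student as the
center of mass, which he offers as motivation. Our contribution is to make
this picture the proof.

We consider a teacher $B\in\mathbb{R}^N$ with $|B|=1$ and independent inputs
$\xi^\mu$ with independent standard normal components. The initial weights
$J_1^0,\dots,J_K^0$ are uniform on a sphere of radius $\sqrt{P(0)}>0$,
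independently of each other and of the inputs. At step $\mu$ the fields are
$y=B^T\xi^\mu$ and $x_i={J_i^\mu}^T\xi^\mu$, the label is $\tau=\sign y$, and
the update is
\begin{equation}
J_i^{\mu+1}=J_i^\mu+N^{-1}\xi^\mu f_i\;,\qquad
f_i=f(\mu/N,|J_i^\mu|,y,x_i)\;. \label{up}
\end{equation}
The ensemble answers $\sign(\sum_i\sign x_i)$, and a generalization error is
the probability of disagreeing with the teacher on a fresh input. We fix a
time interval $0\le\alpha\le A$, round $\alpha N$ down where it is an index,
and let first $N$ and then $K$ tend to infinity. As in \cite{Urb00} the
ensemble is assumed to be self-averaging:
\begin{itemize}
\item[(a)] The overlaps $B^TJ_i$, $|J_i|^2$ and $J_i^TJ_j$ $(i\ne j)$ at step
$\alpha N$ converge in probability, uniformly in $\alpha$, to continuous
deterministic functions $R(\alpha)$, $P(\alpha)$ and $Q(\alpha)$.
\end{itemize}
We set $s=\sqrt{P-Q}$ and denote the mean over the $K$ students by a bar. Thus
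the center of mass moves according to
\begin{equation}
\bar J^{\mu+1}=\bar J^\mu+N^{-1}\xi^\mu\bar f\;. \label{mean}
\end{equation}

The perceptron rule, $f_i=\eta(\tau-\sign x_i)/2$, illustrates what is to
come. In this case $\bar f=\eta(\tau-K^{-1}\sum_i\sign x_i)/2$, so the center
of mass is driven by the count of the votes. Once the count has been expressed
in terms of $\bar x$, we know both the answer of the ensemble and a closed
learning rule for $\bar J$.

For general $f$, let $z$ be standard normal, put
\begin{equation}
\tf(\alpha,y,x)=
\av{f(\alpha,\sqrt{P(\alpha)},y,x+s(\alpha)z)}_z\;, \label{tilde}
\end{equation}
and train one more student, with field $\tilde x=(\tJ^\mu)^T\xi^\mu$, on the
same examples:
\begin{equation}
\tJ^{\mu+1}=\tJ^\mu+N^{-1}\xi^\mu\tf(\mu/N,y,\tilde x)\;,\qquad \tJ^0=0\;.
\label{single}
\end{equation}
The theorem states that {\em whenever $Q(\alpha)>0$, the generalization errors
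of the ensemble and of $\tJ$ after $\alpha N$ steps both converge in
probability to}
\begin{equation}
\frac1\pi\arccos\frac{R(\alpha)}{\sqrt{Q(\alpha)}}\;. \label{err}
\end{equation}
If $f$ uses only the sign of $y$, so does $\tf$, and by rotational invariance
$P$ and $Q$ carry no information about $B$. So $\tf$ is a legitimate rule, and
it follows that the ensemble cannot outperform the best single student.

Some regularity is required, and we shall show that either one of the
following is enough. The first is what is assumed in \cite{Urb00}.
\begin{itemize}
\item[(b)] The limiting overlaps $R_i=R$ and $Q_{ij}=Q+s^2\delta_{ij}$ satisfy
\begin{equation}
\dot R_i=\av{yf_i},\qquad \dot Q_{ij}=\av{x_if_j+x_jf_i+f_if_j}, \label{ode}
\end{equation}
where the fields are centered Gaussians having these overlaps as covariances,
$\av{y^2}=1$, and $f_i=f(\alpha,\sqrt P,y,x_i)$ is square integrable. The
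overlaps of $\tJ$ converge to a solution of the corresponding equations for
one student using $\tf$, and that solution is unique.
\item[(c)] The rule is measurable,
$|f(\alpha,l,y,x)|\le Ce^{C(|y|+|x|)}$ holds with some $C$ on each compact set
of lengths $l>0$, and for almost all $(\alpha,y,x)$ the function
$f(\cdot,\cdot,y,x)$ is continuous at $(\alpha,\sqrt{P(\alpha)})$.
\end{itemize}
Condition (c) assumes nothing about $\tJ$ and no smoothness in the fields. It
holds by inspection for the Hebb, perceptron and Adatron rules with bounded,
piecewise continuous learning rates.

To prove the theorem, note that for given weights the fields of a fresh input
are centered Gaussians whose covariances are the overlaps. By (a) their law
tends, as $N\to\infty$, to that of $y$ and
\begin{equation}
x_i=u+sz_i\;. \label{split}
\end{equation}
Here $(y,u)$ is a centered Gaussian pair with $\av{y^2}=1$, $\av{yu}=R$,
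$\av{u^2}=Q$, and the $z_i$ are standard normal, independent of this pair and
of each other. (The pair exists because $(B^T\bar J)^2\le|\bar J|^2$ gives
$R^2\le Q+s^2/K$ for every $K$.) Given $y$ and $u$, the $x_i$ are independent
and identically distributed. Hence for any square integrable $g$
\begin{equation}
\frac1K\sum_{i=1}^K g(y,x_i)\;\longrightarrow\;\av{g(y,u+sz)}_z\;, \label{lln}
\end{equation}
with a mean square error of at most $\av{g(y,x_1)^2}/K$. The representation
(\ref{split}) is used in \cite{Urb00,Miy05}, and (\ref{lln}) is an elementary
case of the fact that random projections of nearly orthogonal vectors look
Gaussian \cite{Dia84}.

For $g=\sign x$ the limit in (\ref{lln}) has the sign of $u$, which is almost
surely nonzero if $Q>0$. So the error of the ensemble tends to the probability
that $uy<0$, and this is (\ref{err}). For $g=x$ and $g=f$ we obtain
\begin{equation}
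\bar x\to u\;,\qquad \bar f\to\tf(\alpha,y,u)\;. \label{key}
\end{equation}
Thus (\ref{mean}) becomes (\ref{single}): the center of mass is an
$\tf$-student.

Under (b) this ends the proof. Indeed, by bilinearity (\ref{ode}) holds for
$\bar J$ as for any single student, with field $\bar x$, amplitude $\bar f$
and overlaps $R$ and $Q+s^2/K$. Its right hand sides are continuous under the
mean square convergence (\ref{key}). So $R$ and $Q$, which vanish at
$\alpha=0$, are the limiting overlaps of $\tJ$, and its error is (\ref{err}).

We next show that under (c) no differential equations are needed. This is
worthwhile because the part of (b) concerning $\tJ$ is not verified in
\cite{Urb00}, and the Lipschitz condition of \cite{Ree98} fails for some rules
precisely when a student starts at the origin. By subtracting (\ref{single})
from (\ref{mean}) we shall find, for $0<\delta\le1$,
\begin{equation}
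\limsup_{N\to\infty}\;
{\rm Prob}\Big(\max_{\mu\le AN}|\bar J^\mu-\tJ^\mu|>\delta\Big)
\le\frac{C}{K\delta^2}\;. \label{path}
\end{equation}
From now on $C$ denotes constants independent of $N$, $K$, $\mu$ and $\delta$.
Since $B^T\bar J\to R$ and $|\bar J|^2\to Q+s^2/K$, while $\tJ$ does not
depend on $K$, the bound (\ref{path}) gives $B^T\tJ\to R$ and $|\tJ|^2\to Q$,
and hence the theorem. Comparing two processes driven by the same noise is a
standard device \cite{Szn91}. The mean square recursion and the freezing used
below are applied to order parameters in \cite{Ree98}.

The subtraction works because the ensemble cannot collapse, so that $\tf$ is
smooth. An update changes $J_1-J_2$ only along $\xi^\mu$. It therefore
preserves at least a fraction $1-c$ of $m=\min(|J_1-J_2|^2,2P(0))$, where $c$
is the squared cosine of the angle between $J_1-J_2$ and $\xi^\mu$. Given the
past, $c$ has mean $1/N$. So $\E m^\mu\ge(1-1/N)^\mu\,\E m^0$, and (a) yields
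$s^2\ge P(0)e^{-\alpha}$. Differentiating the Gaussian kernel in
(\ref{tilde}) gives $\partial_x\tf=s^{-1}\av{zf}_z$, so $\tf$ and
$\partial_x\tf$ inherit the exponential bound in (c). By the mean value
theorem and the Cauchy--Schwarz inequality,
\begin{equation}
\av{\big(\tf(\alpha,y,x)-\tf(\alpha,y,x')\big)^2}\le C\av{(x-x')^2}
\label{lip}
\end{equation}
for centered, jointly Gaussian $y,x,x'$ of bounded variance.

In particular, by (\ref{lln}) and (\ref{lip}) the defect
$w=\bar f-\tf(\alpha,y,\bar x)$ has mean square at most $C/K$ in the limiting
law (\ref{split}). At finite $N$, the average $\av{w^2}$ over the current
input is a Gaussian integral depending only on the time $\mu/N$ and the
overlaps. The limiting covariance is nonsingular since $s>0$. So for almost
every $\alpha$, by (c) and dominated convergence, the integral is continuous
at the limiting values of these arguments. By (a) it then converges in
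probability, at $\mu=\alpha N$, to the value just bounded.

Now let $D=\bar J-\tJ$, and freeze all vectors as soon as $|D|>\delta$ or some
$|J_i|^2$ leaves $[P/2,2P]$. Until then all fields have bounded variance, and
$D$ changes by $N^{-1}\xi^\mu d$ with $d=\bar f-\tf(\mu/N,y,\tilde x)$. By (c)
both $\av{w^2}$ and $\av{d^4}$ are bounded, and (\ref{lip}) gives
$\av{d^2}\le2\av{w^2}+C|D|^2$. Since $|\xi^\mu|^2/N$ has mean $1$ and variance
$2/N$, the Cauchy--Schwarz inequality bounds the mean increment of $|D|^2$ by
\begin{equation}
\frac1N\av{2d\,D^T\xi^\mu+d^2\,\frac{|\xi^\mu|^2}{N}}
\le\frac CN\Big(|D|^2+\av{w^2}+N^{-1/2}\Big)\;. \label{step}
\end{equation}
We count $w$ as zero after freezing and iterate (\ref{step}), starting from
$\E|D^0|^2=P(0)/K$:
\begin{equation}
\E|D^{AN}|^2\le e^{CA}\Big(\frac{P(0)}{K}
+\frac CN\sum_{\mu<AN}\big(\E w_\mu^2+N^{-1/2}\big)\Big)\;. \label{sum}
\end{equation}
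The terms $\E w_{\alpha N}^2$ are bounded, and for almost every $\alpha$ their
upper limit is at most $C/K$. By Fatou's lemma the upper limit of (\ref{sum})
is then at most $C/K$ as well. The probability that a length ever leaves its
interval vanishes by (a), so Markov's inequality yields (\ref{path}).

One may also ask about rules which consult the vote of the ensemble. In
\cite{Urb00} these are modelled by letting $f$ depend on $u$. Since
(\ref{lln}) was derived for fixed $y$ and $u$, the proof under (b) is
unaffected. The transform does not smooth this additional dependence, however,
and we do not claim (\ref{path}) for such rules. Nor have we considered the
multilayer networks on which \cite{Urb00} comments in closing.

So one and the same average over the students determines what a large ensemble
answers and how it learns. By (\ref{path}) the agreement with a single student
is not confined to the learning curve: on a typical sequence of examples, the
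$\tf$-student stays within a distance of order $K^{-1/2}$ of the center of
mass throughout training.

\end{document}
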